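# TESTING CONDITIONAL INDEPENDENCE WITH TWO UNKNOWN INDICES AND UNEQUAL SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

Let the conditional laws of $Y$ and $Z$ given $X$ each depend on $X$ through its own unknown linear index, in dimension $d=n^\kappa$ with $\kappa<1$. The links have bounded $1/\alpha$- and $1/\beta$-variation, for known $0<\alpha\le\beta\le1$. No estimator of the indices and no condition on the covariates is assumed. We show that the distribution-free process built from the true Rosenblatt transforms can be reproduced up to $o_P(1)$, under conditional independence and under bounded Pitman alternatives, if
$$\alpha+\beta>1/2\qquad\text{and}\qquad \kappa<\min\{1/2,\;1-1/(4\beta)\}.$$
If either inequality is strictly reversed, this is impossible even with i.i.d. Gaussian covariates. For all $\alpha,\beta,\kappa$ we also find the minimax separation exponent over arbitrary designs, against alternatives whose copula density departs from one by at most a fixed multiple of the separation. The test is randomized and uses exhaustive search.

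**1. Introduction.** Let $Y$ and $Z$ be real random variables and $X$ a vector of covariates, and consider the hypothesis
$$H_0:\ Y\perp\!\!\!\perp Z\mid X.\tag{1}$$
When $X$ is continuous and nothing else is assumed, no valid test of (1) has power [Shah and Peters (2020)]. Applied work often supplies the missing structure through indices. A treatment decision, for instance, may depend on one linear combination of many covariates and the outcome on another, with neither the coefficients nor the links known.

Song (2009) showed that Rosenblatt (1952) transforms give a distribution-free test of conditional independence given an estimated index. His feasible process is asymptotically equivalent to the one that uses the true transforms. The result requires a common index of fixed dimension, a $\sqrt n$-consistent estimator of it, and twice differentiable links. If the index is sufficient for $(Y,Z)$, his hypothesis is (1); we do not treat insufficient indices. Related tests are due to Bergsma (2011), Petersen and Hansen (2021) and Cai, Li and Zhang (2022). This paper asks when an equivalence of this kind is possible at all.

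Two lines of work give partial answers. For a *known* scalar index and links of smoothness $\alpha$ and $\beta$, the threshold for $\sqrt n$-inference on a conditional covariance is $\alpha+\beta=1/2$ [Donald and Newey (1994), Robins et al. (2008, 2009)]. The methods that reach it project on a known linear sieve, which an unknown index does not provide.

Methods for general nuisance classes allow unknown indices but need more smoothness. At the usual regression rates, the product condition of Chernozhukov et al. (2018) and Shah and Peters (2020) reads $\alpha\beta>1/4$. Gu et al. (2026) and Gu (2026) improve on that condition. The one-learner remainder in Gu (2026) is a product of approximation errors plus a squared stochastic error. With $k$ cells along an unknown index this is at best $k^{-(\alpha+\beta)}+(k+d)/n$, which can be $o(n^{-1/2})$ only if $\alpha+\beta>1$.

We show that the known-index threshold survives when both indices are unknown and their dimension grows as a power of $n$, and we find the exact power. Smoothness enters in two ways. The two links *pool* their smoothness to pass the threshold $1/2$. Once they do, the admissible dimension is set by the *smoother* link alone. With $\beta=2/5$, for example, the critical dimension is $n^{3/8}$ for every $\alpha\in(1/10,2/5]$. Outside this region we find the exact exponent of the loss.

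The difficulty lies in the case $\alpha<\beta$. Selecting each index and multiplying the two errors is then too crude. One must remove from the rougher variable every direction in which the undetected part of the smoother one could lie. There are exponentially many candidates, and a union bound over a long greedy sequence of choices is too large. Our main tool, Lemma A3, makes all the choices in a bounded number of rounds, each using a vanishing fraction of the sample.

The aim of that lemma is related to weak regularity [Frieze and Kannan (1999)] and multicalibration [Hébert-Johnson et al. (2018)]. Its proof uses penalized selection [Barron, Birgé and Massart (1999)] and difference-based variance estimation [Rice (1984)].

Section 2 states the results, Section 3 constructs the statistic, and Section 4 covers discrete variables. Proofs are in the Appendix.

**2. Main results.** We observe $(Y_i,Z_i,X_i)$, $i=1,\dots,n$. The joint law of $X_1,\dots,X_n$ is unrestricted, so they may be i.i.d. or nonrandom. Given the covariates, the pairs $(Y_i,Z_i)$ are independent, and the law of the $i$th pair is determined by $X_i$. Write $F(\cdot|x)$ and $G(\cdot|x)$ for its marginal distribution functions and $C_x$ for its copula. The constants $0<\alpha\le\beta\le1$, $\kappa\in[0,1)$ and $L>0$ are fixed. Everything else may vary with $n$.

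A family $(h_t)$ of numbers or functions, indexed by an ordered set, has *smoothness* $(\alpha,L)$ if
$$\sum_j\|h_{t_j}-h_{t_{j-1}}\|_\infty^{1/\alpha}\le L^{1/\alpha}\qquad\text{whenever }t_0<t_1<\cdots.$$
This holds for $\alpha$-Hölder families on $[0,1]$. It allows jumps and is unaffected by increasing transformations of $t$.

ASSUMPTION 1. $\Lambda_n$ is a known class of real functions of $x$. Sorting any $n$ points by the members of $\Lambda_n$, with ties broken by label, produces at most $\exp(n^{\kappa+o(1)})$ orderings.

ASSUMPTION 2. For some $\lambda,\mu\in\Lambda_n$, $F(\cdot|x)=F_{\lambda(x)}$ and $G(\cdot|x)=G_{\mu(x)}$. Here $(F_t)$ and $(G_t)$ are families of continuous distribution functions with smoothness $(\alpha,L)$ and $(\beta,L)$.

Let $\mathcal P_n$ be the resulting model. Since $m$ linear forms on $\mathbf R^d$ have at most $(2m+1)^d$ sign patterns, linear indices produce at most $n^{2d}$ orderings. Assumption 1 therefore holds when $d\le n^{\kappa+o(1)}$, and fixed $d$ corresponds to $\kappa=0$. It also holds for $s$-sparse linear indices with $s\log(nd)\le n^{\kappa+o(1)}$. The indices may coincide, and neither needs to be identified.

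Let $\tilde Y_i=F(Y_i|X_i)$ and $\tilde Z_i=G(Z_i|X_i)$. Let $nU_1,\dots,nU_n$ be any ranking of the observations computed from the covariates. The oracle process is
$$\nu_n(u,y,z)=\frac1{\sqrt n}\sum_{i=1}^n1\{U_i\le u\}\,(1\{\tilde Y_i\le y\}-y)(1\{\tilde Z_i\le z\}-z)$$
on $[0,1]^3$. Under $H_0$ its law depends only on $n$.

We measure the strength of dependence by $\tau=\min\{1,\sup_x\|c_x-1\|_\infty\}$, where $c_x$ is the density of $C_x$. If some $C_x$ has no density, put $\tau=1$. The null has $\tau=0$, and bounded Pitman alternatives have $\tau=O(n^{-1/2})$. Define
$$\gamma=\min\Big\{\alpha+\beta,\ \ 1-\kappa,\ \ (2-\kappa)\frac{\alpha+\beta}{4\alpha+1},\ \ (2-\kappa)\frac{2\beta}{4\beta+1}\Big\}.\tag{2}$$

THEOREM 1. *Suppose that Assumptions 1 and 2 hold, and let $\delta>0$. There is a randomized process $\hat\nu_n$, computed from the data and $(\Lambda_n,\alpha,\beta,\kappa,\delta)$, such that uniformly over $\mathcal P_n$,*
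$$\|\hat\nu_n-\nu_n\|_\infty=o_P\big(1+\sqrt n\,\tau+n^{1/2-\gamma+\delta}\big).$$

If $\beta\ge1/4$, the third term in (2) is at least the fourth. Hence $\gamma>1/2$ exactly when
$$\alpha+\beta>\frac12\qquad\text{and}\qquad\kappa<\min\Big\{\frac12,\ 1-\frac1{4\beta}\Big\}.\tag{3}$$
If either inequality is strictly reversed, then $\gamma<1/2$.

COROLLARY 1. *Suppose that Assumptions 1 and 2 and condition (3) hold, and take $\delta<\gamma-1/2$.*

(i) *$\|\hat\nu_n-\nu_n\|_\infty=o_P(1)$ under $H_0$ and under alternatives with $\tau=O(n^{-1/2})$.*

(ii) *Under $H_0$, $\hat\nu_n$ converges weakly in $l_\infty([0,1]^3)$ to the centered Gaussian process with covariance $(u\wedge u')(y\wedge y'-yy')(z\wedge z'-zz')$.*

(iii) *Let the data be i.i.d. from a fixed alternative in the model, with $X\in\mathbf R^d$. If the ranking is by a fixed one-to-one Borel function $s:\mathbf R^d\to\mathbf R$, then $\|\hat\nu_n\|_\infty\to\infty$ in probability.*

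The Kolmogorov–Smirnov test based on $\hat\nu_n$ is thus asymptotically distribution-free and has the local power of the oracle test. With the ranking in (iii) it is also omnibus.

We turn to optimality. Put
$$\Delta_n=\sup_{u,y,z}\Big|\frac1n\sum_{i=1}^n1\{U_i\le u\}\{C_{X_i}(y,z)-yz\}\Big|.$$
Let $\mathcal A_n(\rho)$ consist of the laws in $\mathcal P_n$ for which $\Delta_n\ge\max\{\rho,\tau/16\}$ almost surely. The bound involving $\tau$ says, as for Pitman alternatives, that the dependence is nowhere much larger than the separation. Any larger constant may replace 16. Let $\mathcal R_n(\rho)$ be the infimum, over all tests, of the largest type I error in $\mathcal P_n$ plus the largest type II error in $\mathcal A_n(\rho)$.

THEOREM 2. *Let $\Lambda_n$ be the linear indices on $\mathbf R^d$, $d=\lceil n^\kappa\rceil$, and put $\gamma_*=\min\{\gamma,1/2\}$. For every $\delta\in(0,\gamma_*)$,*
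$$\mathcal R_n(n^{-\gamma_*+\delta})\to0\qquad\text{and}\qquad\mathcal R_n(n^{-\gamma_*-\delta})\to1.$$
*Both limits remain true when the covariates are known to be i.i.d. $N(0,I_d)$, except possibly when $\alpha+\beta$ is strictly smaller than $1/2$ and than the other three terms in (2).*

THEOREM 3. *Let $\Lambda_n$ be as in Theorem 2, let the covariates be i.i.d. $N(0,I_d)$, and suppose that $\gamma<1/2$. There is $\delta>0$ such that $\mathcal R_n(\rho_n)\to1$ whenever $0<\rho_n\le n^{-1/2+\delta}$, even if the alternatives are restricted to $\tau\le16\rho_n$. In particular, no statistic has property* (i) *of Corollary 1.*

The term $\alpha+\beta$ in (2) is already present for a known index and a fixed design [compare Wang et al. (2008)]. The term $1-\kappa$ is analogous to the sparsity barrier of Cai and Guo (2017). The last two terms come from oscillations hidden along an unknown direction. They exchange roles at $\beta=1/4$, and only below that value does the rougher link affect the cost of dimension.

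Two questions are not settled here. One is oracle equivalence on the boundary $\gamma=1/2$. The other is the exact exponent for i.i.d. covariates in the exceptional case of Theorem 2.

**3. Construction of the statistic.** We work conditionally on the covariates. Let $\Pi$ be the set of orderings produced by $\Lambda_n$, assumed to depend measurably on the covariates. Ties in optimization are broken by a fixed rule.

3.1. *A sequence problem.* Let $n$ be a power of two, and let $(A_i,B_i)\in[0,1]^2$, $i\le n$, be independent pairs with mean vectors $f$ and $g$. Put
$$\xi=A-f,\qquad\eta=B-g,\qquad\zeta_i=\mathbf E[\eta_i|A_i].$$

PROPOSITION 1. *Let $0<\alpha\le\beta\le1/2$, $0<\kappa<1$ and $|\Pi|\le e^D$, where $D=n^\kappa$. Suppose that $f$ has smoothness $(\alpha,L)$ along some $\pi_f\in\Pi$, and that $g$ has smoothness $(\beta,L)$ along some $\pi_g\in\Pi$. For every sufficiently small $\varepsilon>0$, the statistic $T$ below satisfies*
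$$|T-\langle\xi,\eta\rangle|\le Cn^{1-\gamma+4\varepsilon}+Cn^{(1-\varepsilon)/2}\big(\sqrt{\log n}+\|\zeta\|\big)$$
*with probability at least $1-Cn^{-2}$, where $C$ depends only on $\alpha,\beta,\kappa,L,\varepsilon$.*

For $k\le n$ a power of two, cut the ordering $\pi$ into $k$ consecutive blocks of equal size. Let $P_{\pi,k}$ be the projection that averages within these blocks. For a subspace $H$, let $P_H$ be the orthogonal projection on $H$.

*Step 1: Select two orderings.* Put $\ell_A=(n^2/D)^{1/(4\alpha+1)}$ and $\ell_B=(n^2/D)^{1/(4\beta+1)}$. Let $k_A$ be the largest power of two not exceeding $\min\{n^{1-\varepsilon},\max(D,\ell_A)\}$. Define $k_B$ likewise. Then $D/2<k_B\le k_A\le n^{1-\varepsilon}$ for $\varepsilon<1-\kappa$. Let $\hat\pi_A$ minimize $\|A-P_{\pi,k_A}A\|$ over $\Pi$, and let $\hat\pi_B$ minimize $\|B-P_{\pi,k_B}B\|$.

*Step 2: Take differences.* The blocks of $\hat\pi_A$ have even size $b=n/k_A$. A round-robin schedule gives $b-1$ perfect matchings of $\{1,\dots,n\}$ in which any two members of a block meet exactly once. Steps 3 and 4 are carried out for each matching $M$. Let $\nabla v\in\mathbf R^{n/2}$ be the vector of differences $v_i-v_{i'}$ over the pairs of $M$, so that $\|\nabla v\|^2\le2\|v\|^2$. Put $S=\nabla A$.

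*Step 3: Find the directions to be removed.* An *item* is a pair $(\pi,k)$, with $\pi\in\Pi$ and $k$ a power of two in $[k_B,k_A]$. Its subspace and its price are
$$V(\pi,k)=\nabla(\operatorname{range}P_{\pi,k}),\qquad p(k)=k^{1-2\alpha}+\sqrt{kD}.$$
For a set $m$ of items, $V(m)$ and $p(m)$ denote the sums of their subspaces and of their prices.

Put $q=n^{-\varepsilon}$, $\omega_t=28^tq^{-5}$ and $R=\lceil1/\varepsilon\rceil+1$. Start with $H_1=\{0\}$, and let $\mathcal I_1$ contain all pairs of $M$. In round $t=1,\dots,R$, place each pair of $\mathcal I_t$ in a batch $\mathcal J_t$ independently with probability $q$.

For $\mathcal J\subset\mathcal J_t$, let $M_\pi(\mathcal J)$ rematch the $2|\mathcal J|$ observations in $\mathcal J$ consecutively in the order $\pi$. Define
$$v(\mathcal J)=\sum_{j\in\mathcal J}S_j^2-\min_{\pi\in\Pi}\sum_{(i,i')\in M_\pi(\mathcal J)}(A_i-A_{i'})^2,$$
and, for an orthogonal projection $Q$,
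$$\hat{\mathcal E}_t(Q)=q^{-2}\sum_{j\ne l\in\mathcal J_t}Q_{jl}S_jS_l+2q^{-1}\int_0^1v(\{j\in\mathcal J_t:Q_{jj}>s\})\,ds.$$

Put $Q_t(m)=P_{H_t+V(m)}-P_{H_t}$. Fix an ordering of all items by nonincreasing $k$. Let $m^{(h)}$ consist of the first $2^{h+1}-1$ items of $m$, or all of them if there are fewer. Set
$$\hat{\mathcal E}_t(m)=\sum_{h\ge0:\,2^h\le|m|}\hat{\mathcal E}_t\big(Q_t(m^{(h)})-Q_t(m^{(h-1)})\big).\tag{4}$$
Let $\hat m_t$ maximize $\hat{\mathcal E}_t(m)-\omega_tp(m)$ over all sets of items. Then put $H_{t+1}=H_t+V(\hat m_t)$ and $\mathcal I_{t+1}=\mathcal I_t\setminus\mathcal J_t$.

*Step 4: Form the statistic.* Write $H=H_{R+1}$, $\mathcal I=\mathcal I_{R+1}$ and $\hat V=V(\hat\pi_B,k_B)$. Let $S^\circ=S1_{\mathcal I}$, the product being coordinatewise. Put
$$T_M=\langle(I-P_{H+\hat V})S^\circ,\ \nabla B\rangle,$$
and let $T$ be the average of $T_M$ over the $b-1$ matchings.

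3.2. *The feasible process.* Because Proposition 1 removes the bias, only a crude estimate of the Rosenblatt transforms is needed. We use a minimum distance rule in the manner of Yatracos (1985).

Let $K=\lceil(\log n)^2\rceil$. Place each observation in a pilot set $\mathcal S$ independently with probability $1/K$, and put $N_E(s)=K\sum_{i\in E\cap\mathcal S}1\{Y_i\le s\}$. Let $\mathcal C_\pi$ be the partition of $\pi$ into $K$ consecutive blocks whose sizes differ by at most one. Choose $\pi\in\Pi$ to minimize
$$\max_{\pi'\in\Pi}\sum_{E\in\mathcal C_\pi,\,E'\in\mathcal C_{\pi'}}\Big\|N_{E\cap E'}-\frac{|E\cap E'|}{|E|}N_E\Big\|_\infty.\tag{5}$$
Set $\hat F_i=N_E/|E|$ for $i\in E\in\mathcal C_\pi$. Construct $\hat G_i$ from the $Z_i$ in the same way.

For $(u,y,z)$ on the grid of mesh $1/K$, put
$$A_i=1\{Y_i\le\hat F_i^{-1}(y)\},\qquad B_i=1\{Z_i\le\hat G_i^{-1}(z)\},$$
where $\hat F_i^{-1}(y)=\inf\{s:\hat F_i(s)\ge y\}$. The two selected partitions split $\{i\notin\mathcal S:U_i\le u\}$ into at most $K^2$ cells. Pad each cell with pairs $(0,0)$, placed last in every ordering, until its size is the power of two in $[n,2n)$. Compute $T$ on each cell, and let $\sqrt n\,\hat\nu_n(u,y,z)$ be the sum. Off the grid, round the arguments down.

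**4. Discrete random variables.** If $Z$ is integer valued, add an independent uniform $(0,1)$ variable to obtain $Z^*$. This preserves (1). It also preserves sup distances between conditional distribution functions, because those of $Z^*$ are linear interpolations of those of $Z$. The results therefore apply to $(Y,Z^*)$.

In the binary choice model $Z=1\{\theta^\top X>W\}$, with $W$ independent of $X$, the link is monotone and so has smoothness $(1,1)$. This gives the following.

COROLLARY 2. *Let $Z$ follow the binary choice model, with $\theta$ and the law of $W$ unknown and arbitrary. Let the conditional law of $Y$ satisfy Assumption 2 for an unknown linear index and some known $\alpha\in(0,1]$. If $d\le n^\kappa$ with $\kappa<1/2$, then the conclusions of Corollary 1 hold for $(Y,Z^*)$.*

No overlap condition is needed, and $\alpha$ may be arbitrarily small.

## APPENDIX: PROOFS

Constants $C$ may change from line to line and depend only on $\alpha,\beta,\kappa,L,\varepsilon$. We take $n$ large throughout.

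### A.1. Preliminary results.

This subsection uses the setting of Proposition 1. Put $\sigma=\alpha+\beta$. We require $\varepsilon<\min\{2\alpha\kappa,1-\kappa\}$, and also $4\varepsilon\le\kappa(\sigma-1/2)$ if $\sigma>1/2$.

We use Hoeffding's inequality and the Hanson–Wright inequality [Rudelson and Vershynin (2013)] in the following form. Let $w$ have independent coordinates in $[-2,2]$ and mean $\bar w$. For a fixed vector $a$, a fixed symmetric matrix $N$ and $x\ge1$, each of the bounds
$$\begin{aligned}|\langle a,w-\bar w\rangle|&\le C\|a\|\sqrt x,\\ |w^\top Nw-\mathbf Ew^\top Nw|&\le C\big(\|N\|_F\sqrt x+\|N\|_{\rm op}x+\|N\bar w\|\sqrt x\big)\end{aligned}\tag{6}$$
holds with probability at least $1-4e^{-x}$. If $\bar w=0$ and $Q$ is a projection of rank at most $r$, the second bound gives $\|Qw\|^2\le C(r+x)$.

LEMMA A1. *Let $h\in\mathbf R^n$ have smoothness $(\alpha,L)$ along $\pi$, with $\alpha\le1/2$. Then $\|h-P_{\pi,k}h\|^2\le L^2nk^{-2\alpha}$. If any $2s$ observations are matched consecutively along $\pi$, then $\sum(h_i-h_{i'})^2\le L^2s^{1-2\alpha}$.*

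PROOF. The oscillations $o_1,\dots,o_k$ of $h$ on disjoint intervals satisfy $\sum o_j^{1/\alpha}\le L^{1/\alpha}$. By Hölder's inequality, $\sum o_j^2\le L^2k^{1-2\alpha}$. Both claims follow. □

Define $\delta_A=nk_A^{-2\alpha}+\sqrt{k_AD}$ and $\delta_B=nk_B^{-2\beta}+\sqrt{k_BD}$. The choice of $\varepsilon$ gives $\delta_A\le Cn^{1-\varepsilon}$.

LEMMA A2. *With probability at least $1-Ce^{-D}$,*
$$\|f-P_{\hat\pi_A,k_A}f\|^2\le C\delta_A,\qquad\|g-P_{\hat\pi_B,k_B}g\|^2\le C\delta_B,\qquad\|P_{\hat\pi_A,k_A}\xi\|^2\le Ck_A.$$

PROOF. Let $P=P_{\pi,k_A}$. Its diagonal entries all equal $k_A/n$, so $\mathbf E\xi^\top P\xi$ does not depend on $\pi$. Up to a term free of $\pi$, $\|A-PA\|^2$ equals
$$\|f-Pf\|^2+2\langle f-Pf,\xi\rangle-(\xi^\top P\xi-\mathbf E\xi^\top P\xi).$$
Apply (6) with $x=2D$. Simultaneously for all $\pi$, the last two terms are together at most $\frac12\|f-Pf\|^2+C\sqrt{k_AD}$ in absolute value, and $\|P\xi\|^2\le Ck_A$. Now compare $\hat\pi_A$ with $\pi_f$ and use Lemma A1. The argument for $g$ is the same. □

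The next lemma is the main step. Once $H$ is removed, an item of dimension $k$ can explain only about $p(k)$ of the mean. This may be far less than the noise energy in that item, which can be of order $k$.

LEMMA A3. *Run Step 3 for a fixed, nonrandom perfect matching. Put $\varphi=\nabla f$ and $\varphi^\circ=\varphi1_{\mathcal I}$. With probability at least $1-Ce^{-6D}$,*
$$\|(P_{H+V(m)}-P_H)\varphi^\circ\|^2\le Cq^{-5}p(m)\quad\text{for every set }m\text{ of items},\tag{7}$$
*and $\dim H\le Cq^5\|\varphi\|^2k_A/p(k_A)$.*

PROOF. Let $\varphi^t=\varphi1_{\mathcal I_t}$. For a projection $Q$, define its energy by
$$\mathcal E_t(Q)=\|Q\varphi^t\|^2+\sum_jQ_{jj}(\varphi_j^t)^2.$$
The energy is additive over mutually orthogonal projections and is at most $2\|\varphi\|^2$. Write $\mathcal E_t(m)=\mathcal E_t(Q_t(m))$ and $z^t=(1_{\mathcal J_t}-q)\varphi^t$, so that
$$\varphi^{t+1}=(1-q)\varphi^t-z^t.\tag{8}$$
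Condition on the earlier batches and on the values of $A$ in them. This fixes $H_t$ and $\mathcal I_t$. The observations in $\mathcal I_t$ remain independent with their original laws.

*One projection.* Fix $Q$ of rank at most $r$, and let $x\ge D$. We claim that, with probability at least $1-Ce^{-x}$,
$$\max\big\{|\hat{\mathcal E}_t(Q)-\mathcal E_t(Q)|,\ \|Qz^t\|^2\big\}\le q\mathcal E_t(Q)+Cq^{-3}\big(r^{1-2\alpha}+\sqrt{rx}+x\big).\tag{9}$$
For $\|Qz^t\|^2$ this follows from (6), because its mean is at most $q\mathcal E_t(Q)$.

For the first term of $\hat{\mathcal E}_t(Q)$, apply (6) with $w=S1_{\mathcal J_t}$ and $N=Q-\operatorname{diag}Q$. Here $\bar w=q\varphi^t$, $\|N\|_F^2\le r$, $\|N\|_{\rm op}\le1$ and $\|N\varphi^t\|^2\le2\mathcal E_t(Q)$. That term therefore differs from $\|Q\varphi^t\|^2-\sum_jQ_{jj}(\varphi^t_j)^2$ by at most
$$Cq^{-2}(\sqrt{rx}+x)+Cq^{-1}\sqrt{x\mathcal E_t(Q)}\le q\mathcal E_t(Q)+Cq^{-3}(\sqrt{rx}+x).$$

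For the integral, condition also on $\mathcal J_t$. Both sums in $v(\mathcal J)$ use the same observations, so the variances of the $A_i$ cancel in the difference of their means. What remains is
$$\sum_{j\in\mathcal J}\varphi_j^2-\sum_{(i,i')\in M_\pi(\mathcal J)}(f_i-f_{i'})^2.$$
The last sum is nonnegative for every $\pi$. For $\pi=\pi_f$ it is at most $L^2|\mathcal J|^{1-2\alpha}$, by Lemma A1. Hoeffding's inequality, with a union bound over $\Pi$ and the at most $n$ level sets of the diagonal of $Q$, gives
$$\Big|v(\mathcal J)-\sum_{j\in\mathcal J}\varphi_j^2\Big|\le L^2|\mathcal J|^{1-2\alpha}+C\sqrt{|\mathcal J|x}$$
for all these level sets.

The set at level $s$ has at most $r/s$ members. Since $\alpha>0$, the bound is integrable in $s$, and the integral is within $C(r^{1-2\alpha}+\sqrt{rx})$ of $\sum_{j\in\mathcal J_t}Q_{jj}\varphi_j^2$. Since $\sum_jQ_{jj}^2\le r$, Hoeffding's inequality for the draw of $\mathcal J_t$ puts this sum within $C\sqrt{rx}$ of $q\sum_jQ_{jj}(\varphi_j^t)^2$. This proves (9).

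*All sets of items.* Let $k_1\ge k_2\ge\cdots$ be the values of $k$ in $m$. The $h$th projection in (4) has rank at most $r=2^hk_{2^h}$. It is determined by $m^{(h)}$, for which there are at most $\exp(4\cdot2^hD)$ possibilities.

Apply (9) to each possibility with $x=10\cdot2^hD$. The total failure probability is at most $Ce^{-6D}$. As $k_{2^h}>D/2$,
$$r^{1-2\alpha}+\sqrt{rx}+x\le C2^hp(k_{2^h}).$$
Moreover $\sum_h2^hp(k_{2^h})\le2p(m)$, by monotonicity. Summing over $h$, we obtain for large $n$ and simultaneously for all $m$,
$$\max\big\{|\hat{\mathcal E}_t(m)-\mathcal E_t(m)|,\ \|Q_t(m)z^t\|^2\big\}\le q\mathcal E_t(m)+q\omega_tp(m).\tag{10}$$

*Contraction.* Suppose that (10) holds in every round and that $q\le1/3$. Let $\Gamma_t=\mathcal E_t(\hat m_t)$. Comparing $\hat m_t$ with the empty set gives
$$\omega_tp(\hat m_t)\le2\Gamma_t.\tag{11}$$
For any $m$, put $\mathcal E'=\mathcal E_t(\hat m_t\cup m)-\Gamma_t=\mathcal E_t(Q_{t+1}(m))$. Comparing $\hat m_t$ with $\hat m_t\cup m$ gives
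$$(1-q)(\Gamma_t+\mathcal E')-(1+q)\omega_t\{p(\hat m_t)+p(m)\}\le(1+q)\Gamma_t-(1-q)\omega_tp(\hat m_t).$$
By (11), it follows that $\mathcal E'\le9q\Gamma_t+2\omega_tp(m)$.

The range of $Q_{t+1}(m)$ lies in that of $Q_t(\hat m_t\cup m)$. Hence (8), (10) and (11) yield
$$\begin{aligned}\mathcal E_{t+1}(m)&\le2\mathcal E'+2\|Q_t(\hat m_t\cup m)z^t\|^2\\&\le3\mathcal E'+6q\Gamma_t+\omega_tp(m)\ \le\ 33q\Gamma_t+7\omega_tp(m).\end{aligned}\tag{12}$$
Take $m=\hat m_{t+1}$. Since $\omega_{t+1}=28\omega_t$, (11) bounds the last term by $\Gamma_{t+1}/2$. Thus $\Gamma_{t+1}\le66q\Gamma_t$.

As $\Gamma_1\le2\|\varphi\|^2\le n$, we get $33q\Gamma_R\le(66q)^Rn\le1$. Now (12) with $t=R$ proves (7) for nonempty $m$, and the empty case is trivial. Finally, $k/p(k)$ is increasing, so
$$\dim H\le\frac{k_A}{p(k_A)}\sum_tp(\hat m_t).$$
The bound on $\dim H$ follows from (11). □

PROOF OF PROPOSITION 1. Define $\Xi>0$ by $\Xi^2=\delta_Bp(k_B)+\delta_Ank_A^{-2\beta}$. We bound the error in terms of $\Xi$ and then evaluate $\Xi$.

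*Events that hold for all matchings.* Imagine that Step 3 is run, with batches drawn in advance, for each of the at most $ne^D$ matchings that Step 2 could produce. Lemma A3 holds for all of them with probability at least $1-Ce^{-D}$.

Fix one such matching, and put $\xi^\circ=S^\circ-\varphi^\circ=(\nabla\xi)1_{\mathcal I}$. Given the batches and the values of $A$ in them, $H$ is fixed and $\xi^\circ$ has independent centered coordinates. Write $V_\pi=V(\pi,k_B)$ and $Q_\pi=P_{H+V_\pi}-P_H$. By (6) with $x=4D$, the bounds
$$\begin{gathered}|\langle\xi^\circ,(I-P_{H+V_\pi})\nabla g\rangle|\le C\sqrt D\,\|g-P_{\pi,k_B}g\|,\\ \|Q_\pi\xi^\circ\|^2\le Ck_B,\qquad\|P_H\xi^\circ\|^2\le C(\dim H+D)\end{gathered}\tag{13}$$
hold for all matchings and all $\pi\in\Pi$ with probability at least $1-Ce^{-D}$. Since $D\le n^{1-\varepsilon}$, Chernoff's bound gives $|\mathcal I^c|\le Cn^{1-\varepsilon}$ in the same sense.

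We work on these events and that of Lemma A2. For the matchings actually used, $\nabla P_{\hat\pi_A,k_A}=0$. Hence $\|\varphi\|^2\le C\delta_A$. Since $\delta_Ak_A/p(k_A)\le n+k_A$, we also have $\dim H\le Cn^{1-\varepsilon}$.

Put $w_0=(I-P_H)S^\circ$ and $w=w_0-Q_{\hat\pi_B}S^\circ$. Then
$$T_M-\langle\nabla\xi,\nabla\eta\rangle=\langle w,\nabla g\rangle+\langle w-\nabla\xi,\nabla\eta\rangle.\tag{14}$$

*The first term of (14).* By (13), the contribution of $\xi^\circ$ is at most $C\sqrt{D\delta_B}\le C\Xi$. For the contribution of $\varphi^\circ$, write $g_k=P_{\pi_g,k}g$ and $\check g=P_{\hat\pi_B,k_B}g$. As $\nabla\check g\in\hat V$, we may replace $g$ by
$$g-\check g=(g_{k_B}-\check g)+\sum_{k_B<k\le k_A}(g_k-g_{k/2})+(g-g_{k_A}),$$
where $k$ runs over powers of two. The last piece contributes at most $C(\delta_Ank_A^{-2\beta})^{1/2}\le C\Xi$, by the Cauchy–Schwarz inequality.

Any other piece $h$, at scale $k$, has $\nabla h\in V(m)$ for $m=\{(\hat\pi_B,k_B),(\pi_g,k)\}$. Thus $(I-P_{H+\hat V})\nabla h$ lies in the range of $P_{H+V(m)}-P_H$. By (7), this piece contributes at most $Cq^{-5/2}\sqrt{p(k)}\,\|h\|$. By Lemmas A1 and A2, $\|h\|^2\le C\delta_B$ for the first piece and $\|h\|^2\le Cnk^{-2\beta}$ for the others.

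The function $p(k)nk^{-2\beta}$ is a sum of two powers of $k$. On $[k_B,k_A]$ it is therefore at most the sum of its endpoint values, which is at most $\Xi^2$. Hence
$$|\langle w,\nabla g\rangle|\le Cq^{-5/2}\,\Xi\log n.\tag{15}$$

*The second term of (14).* We have
$$w_0-\nabla\xi=(I-P_H)\varphi^\circ-P_H\xi^\circ-(\nabla\xi)1_{\mathcal I^c},$$
so $\|w_0-\nabla\xi\|^2\le Cn^{1-\varepsilon}$. By (7), (13), $p(k_B)\le Ck_B$ and $\|\varphi\|^2\le C\delta_A$,
$$\|Q_\pi S^\circ\|^2\le C\min\{q^{-5}k_B,\ n^{1-\varepsilon}\}\qquad\text{for all }\pi.$$

Now condition on $A$ and on all batches. The vectors just bounded are then fixed, and $\eta-\zeta$ has independent centered coordinates. Apply (6) to $w_0-\nabla\xi$ with $x=3\log n$, and to every $Q_\pi S^\circ$ with $x=4D$. Treat $\zeta$ by the Cauchy–Schwarz inequality. With probability at least $1-Cn^{-2}$, for all $b-1$ matchings,
$$|\langle w-\nabla\xi,\nabla\eta\rangle|\le Cq^{-5/2}\sqrt{k_BD}+Cn^{(1-\varepsilon)/2}\big(\sqrt{\log n}+\|\zeta\|\big).\tag{16}$$
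Note that $\sqrt{k_BD}\le\Xi$.

*Averaging.* The average of $\langle\nabla\xi,\nabla\eta\rangle$ over the matchings is $\langle\xi,\eta\rangle-\langle\bar\xi,\eta\rangle$, where
$$\bar\xi=(bP_{\hat\pi_A,k_A}\xi-\xi)/(b-1).$$
This vector is a function of $A$, and $\|\bar\xi\|^2\le Cn^{1-\varepsilon}$ by Lemma A2. So $|\langle\bar\xi,\eta\rangle|$ is bounded like the last term of (16).

*The size of $\Xi$.* If $D\ge\ell_A$, then $k_A\asymp D$ and $nk_A^{-2\beta}\le\delta_A\le CD$. Otherwise $k_A\asymp\min(n^{1-\varepsilon},\ell_A)$ and $\delta_A\le2nk_A^{-2\alpha}$, so that $\delta_Ank_A^{-2\beta}\le2n^2k_A^{-2\sigma}$. In both cases $\delta_Ank_A^{-2\beta}\le Cn^{2(1-\gamma+\varepsilon)}$.

If $D\ge\ell_B$, then $\delta_Bp(k_B)\le CD^2\le Cn^{2(1-\gamma)}$. Otherwise $k_B\asymp\min(n^{1-\varepsilon},\ell_B)$ and $\sqrt{k_BD}\le nk_B^{-2\beta}$, so that
$$\delta_Bp(k_B)\le2n^2k_B^{-4\beta}+2nk_B^{1-2\sigma}.$$
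The first term is at most $Cn^{2(1-\gamma+\varepsilon)}$, because $2\beta\ge\sigma$. The second is at most $2n^{2(1-\sigma)}$ if $\sigma\le1/2$, and at most $CnD^{1-2\sigma}\le Cn^{1-8\varepsilon}$ if $\sigma>1/2$.

Thus $\Xi\le C(n^{1-\gamma+\varepsilon}+n^{1/2-4\varepsilon})$. Inserting this in (15) and (16) completes the proof. □

### A.2. Proofs of the main results.

PROOF OF THEOREM 1. Smoothness $(\alpha,L)$ implies smoothness $(\alpha',L)$ for $\alpha'\le\alpha$. When $\beta\ge1/2$, we have $\gamma>1/2$ if $\kappa<1/2$, and $\gamma=1-\kappa$ otherwise. We may therefore replace $\alpha$ and $\beta$ by their minima with $1/2$.

As $\gamma$ is continuous in $\kappa$, we may also enlarge $\kappa$ slightly and reduce $\delta$. Then $\kappa>0$ and $|\Pi|\le e^D$ with $D=n^\kappa$. The construction is run with these values and with a small $\varepsilon<\delta/5$. All bounds below are conditional on the covariates and uniform in them.

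*The pilot estimate.* Write $F_i=F(\cdot|X_i)$ and $G_i=G(\cdot|X_i)$. Let $\bar F_i$ be the average of the $F_j$ over the block containing $i$ in the partition of the true ordering. By Hölder's inequality,
$$a_n:=\sum_i\|F_i-\bar F_i\|_\infty\le2LnK^{-\alpha}.$$
For a set $E$, apply Hoeffding's inequality at points where $\sum_{i\in E}F_i$ takes each integer value, and use monotonicity between them. With probability tending to one,
$$\Big\|N_E-\sum_{i\in E}F_i\Big\|_\infty\le t_n:=CK\sqrt{nD}$$
for all of the at most $K^2e^{2D}$ intersections $E$ of two blocks.

The criterion (5) is then at most $a_n+2K^2t_n$ at the true ordering, and hence at the selected one. In the latter bound take $\pi'$ to be the true ordering. Both $\hat F_i$ and $\bar F_i$ are constant in $i$ on each intersection, so $\sum_i\|\hat F_i-\bar F_i\|_\infty\le2a_n+3K^2t_n$. The same argument applies to $\hat G_i$. Therefore
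$$\sum_i\big(\|\hat F_i-F_i\|_\infty+\|\hat G_i-G_i\|_\infty\big)\le CnK^{-\alpha}.\tag{17}$$

*Removing the bias.* Condition on $\mathcal S$ and on the pilot data, and fix a grid point. For $i\notin\mathcal S$, the means of $A_i$ and $B_i$ are $f_i=F_i(\hat F_i^{-1}(y))$ and $g_i=G_i(\hat G_i^{-1}(z))$. Continuity of $F_i$ gives $|f_i-y|\le\|\hat F_i-F_i\|_\infty$, and $A_i=1\{\tilde Y_i\le f_i\}$ almost surely. The same holds for $g_i$ and $B_i$.

The thresholds are constant on each cell. After padding, $f$ and $g$ therefore have smoothness $(\alpha,L+1)$ and $(\beta,L+1)$ along the true orderings. Also $|\zeta_i|\le\tau$. Put
$$h_i(y,z)=(1\{\tilde Y_i\le y\}-y)(1\{\tilde Z_i\le z\}-z).$$
By Proposition 1, with probability tending to one and at every grid point,
$$\Big|\hat\nu_n(u,y,z)-\frac1{\sqrt n}\sum_{i\notin\mathcal S,\,U_i\le u}h_i(f_i,g_i)\Big|\le CK^2\big\{n^{1/2-\gamma+4\varepsilon}+n^{-\varepsilon/2}(\sqrt{\log n}+\sqrt n\,\tau)\big\}.$$
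This is of the order required.

*Comparison with the oracle.* The mean $\mathbf Eh_i(y,z)=C_{X_i}(y,z)-yz$ is bounded by $\tau$ and is $\tau$-Lipschitz in each argument. Moreover,
$$\mathbf E\{h_i(y,z)-h_i(y',z')\}^2\le2(|y-y'|+|z-z'|).$$
By (17) and Bernstein's inequality, replacing $h_i(f_i,g_i)$ by $h_i(y,z)$ changes the normalized sum by
$$O_P\big(\sqrt n\,\tau K^{-\alpha}+\sqrt{K^{-\alpha}\log K}+n^{-1/2}\log K\big)=o_P(1+\sqrt n\,\tau),$$
uniformly on the grid. Restoring the terms with $i\in\mathcal S$ has no larger effect. To see this, condition on $\mathcal S$ alone and note that $|\mathcal S|\le2n/K$ with probability tending to one.

It remains to treat rounding. Apply Bernstein's inequality to the increment of $\nu_n$ between each grid point and each point of the grid of mesh $1/n$ within distance $2/K$ of it. All these increments are
$$O_P\big(\sqrt n\,\tau/K+\sqrt{(\log n)/K}+n^{-1/2}\log n\big)=o_P(1+\sqrt n\,\tau).$$
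The largest number of $\tilde Y_i$ or $\tilde Z_i$ in an interval of the finer grid is $O_P(\log n)$. So rounding to that grid changes $\nu_n$ by $O_P(n^{-1/2}\log n)$. □

PROOF OF COROLLARY 1. Part (i) is immediate. Under $H_0$, the pairs $(\tilde Y_i,\tilde Z_i)$, listed by rank, are i.i.d. uniform on the square. Part (ii) then follows from (i) and the weak convergence of the sequential empirical process of a Donsker class [van der Vaart and Wellner (1996), Theorem 2.12.1].

For (iii), the events $\{s(X)\le t\}$ form a $\pi$-system generating $\sigma(X)$. Hence $\mathbf E[1\{s(X)\le t\}\{C_X(y,z)-yz\}]\ne0$ for some $t,y,z$. With $u=P\{s(X)\le t\}$, this number is the probability limit of $n^{-1/2}\nu_n(u,y,z)$. Theorem 1 gives $\|\hat\nu_n-\nu_n\|_\infty=o_P(\sqrt n)$. □

PROOF OF THEOREM 2. For the upper bound let $\rho=n^{-\gamma_*+\delta}$. Use Theorem 1 with $\delta/2$, and reject when $\|\hat\nu_n\|_\infty>\sqrt n\rho/2$. Under $H_0$, $\|\hat\nu_n\|_\infty=o_P(\sqrt n\rho)$. Under $\mathcal A_n(\rho)$, there is a point at which $\nu_n$ has conditional mean $\pm\sqrt n\Delta_n$ and conditional variance at most one. Since $\Delta_n\ge\max\{\rho,\tau/16\}$, we get $\|\hat\nu_n\|_\infty\ge\sqrt n\Delta_n(1-o_P(1))$. Both errors tend to zero.

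The lower bound uses the mixture method [Ingster and Suslina (2003)]. Take $Y,Z\in[0,1]$, and now write $A=\operatorname{sgn}(Y-1/2)$ and $B=\operatorname{sgn}(Z-1/2)$. Let $\mathbf Q_\rho$ make $(Y,Z)$ independent of $X$ with density $1+4\rho AB$. It has $\Delta_n=\rho$ and $\tau=4\rho$, so it belongs to $\mathcal A_n(\rho)$. It suffices to find a mixture of null laws whose total variation distance from $\mathbf Q_\rho^n$ tends to zero.

If $\rho=o(n^{-1/2})$, the null law $\mathbf Q_0^n$ will do. For the other terms we use the null conditional densities
$$\{1+a\phi(\theta^\top x)A\}\{1+b\phi(\theta^\top x)B\},\qquad ab=4\rho,\tag{18}$$
where $\phi$ takes the values $\pm1$ and changes sign at most $2k$ times. Assumption 2 holds for large $n$ if $a=o(k^{-\alpha})$ and $b=o(k^{-\beta})$.

*Case 1: $\rho=o(n^{-(\alpha+\beta)})$.* Take the fixed design $X_i=(i,0,\dots,0)$, the first coordinate as index, and $k=n$. Let $\phi(1),\dots,\phi(n)$ be independent random signs. The mixture is exactly $\mathbf Q_\rho^n$.

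If $\kappa=0$, then $\gamma_*=\min\{1/2,\alpha+\beta\}$. If moreover $\alpha+\beta<1/2$, the other terms of (2) are strictly larger than $\alpha+\beta$. So assume from now on that $\kappa>0$, and let the $X_i$ be i.i.d. $N(0,I_d)$.

The likelihood ratio of (18) to $\mathbf Q_\rho$ is $1+\phi(\theta^\top X)(aA+bB)/(1+abAB)$. The chi-square divergence of a mixture from $\mathbf Q_\rho^n$ therefore satisfies
$$1+\chi^2\le\mathbf E\exp\big\{nv\,\mathbf E_X[\phi(\theta^\top X)\phi'(\theta'^\top X)]\big\},\qquad0\le v\le2(a^2+b^2).\tag{19}$$
Here $(\theta,\phi)$ and $(\theta',\phi')$ are independent draws from the prior, and $v$ is the variance of $(aA+bB)/(1+abAB)$ under $\mathbf Q_\rho$. We use Mehler's formula: for standard normal variables with correlation $r$, conditional expectation multiplies the $j$th Hermite polynomial by $r^j$.

*Case 2: $\rho=o(d/n)$.* Take $a=b$, and $\phi(t)=\operatorname{sgn}(|t|-t_0)$ with $t_0$ the median of $|N(0,1)|$. Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$. Since $\phi$ is even and centered, the inner expectation in (19) is at most $(\theta^\top\theta')^2$. As $\sqrt d\,\theta^\top\theta'$ is a normalized sum of random signs,
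$$1+\chi^2\le(1-2nv/d)^{-1/2}\to1.$$

*Case 3: $\rho=o(k^{-(\alpha'+\beta)})$, where $\alpha'\in\{\alpha,\beta\}$ and $k=\lceil(n^2/d)^{1/(4\alpha'+1)}\rceil$.* The two choices of $\alpha'$ give the last two terms of (2). We have $k^{-2\alpha'}\le\sqrt{kd}/n$, so Case 2 applies if $k<d$. Suppose that $k\ge d$. Write $a=\epsilon_nk^{-\alpha'}$ and $b=\epsilon_nk^{-\beta}$, where $\epsilon_n\to0$.

Divide the line into $k$ intervals of equal Gaussian mass. Let $\psi_j$ equal $1$ and $-1$ on the two halves, by mass, of the $j$th interval, and zero elsewhere. Take $\phi=\sum_js_j\psi_j$ with independent random signs $s_j$. Let $\theta$ be uniform on a set of at least $e^{cd}$ unit vectors whose pairwise inner products lie in $[-1/2,1/2]$. Such a set exists for an absolute constant $c>0$.

The exponent in (19) is $t\,s^\top Ws'$, where
$$W_{jl}=k\,\mathbf E_X[\psi_j(\theta^\top X)\psi_l(\theta'^\top X)],\qquad t=nv/k\le4\epsilon_n^2\sqrt{d/k}.$$
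If $\theta=\theta'$, then $W=I$, and the expectation over the signs is at most $\exp(kt^2/2)$.

If $\theta\ne\theta'$, then $\|W\|_F^2\le\sum_{j\ge1}4^{-j}<1$, because the functions $\sqrt k\,\psi_j$ are centered and orthonormal. Replacing each vector of signs by a standard normal vector can only increase the expectation. It is therefore at most $\det(I-t^2W^\top W)^{-1/2}\le(1-t^2)^{-1/2}$. Hence
$$1+\chi^2\le(1-t^2)^{-1/2}+\exp(8\epsilon_n^4d-cd)\to1.$$

These cases cover $\rho=n^{-\gamma_*-\delta}$, and only Case 1 uses a non-Gaussian design. □

PROOF OF THEOREM 3. Put $\sigma=\alpha+\beta$. If $\sigma\ge1/2$, then $\kappa>0$ and one of the last three terms of (2) is below $1/2$. Case 2 or Case 3 above then gives the first claim.

If $\sigma<1/2$, we adapt the construction of Robins et al. (2009). Fix a unit vector $\theta$, and let $k=\lceil n^{2/(2\sigma+1)}\rceil\ge n$. Let $\phi$ be an independent random sign on each of $k$ intervals of equal Gaussian mass. Put $a=\epsilon_nk^{-\alpha}$ and $b=\epsilon_nk^{-\beta}$, now with $ab=8\rho_n$. Since $2\sigma/(2\sigma+1)<1/2$, we have $\epsilon_n\to0$ if $\delta$ is small.

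Compare the product density in (18) with the alternative density $1+a\phi A+abAB$. The latter satisfies Assumption 2 and has $\tau\le2ab=16\rho_n$. Its conditional median $m_x$ of $Y$ is within $a/2$ of $1/2$, so
$$C_x(\tfrac12,\tfrac12)-\tfrac14=\tfrac12ab\big(\tfrac12-|m_x-\tfrac12|\big)\ge\rho_n.$$
It therefore belongs to $\mathcal A_n(\rho_n)$.

Given the covariates, both mixtures factor over the intervals. Consider an interval containing $j$ observations. The two factors agree if $j\le1$. If $j\ge2$, expand both products. Each term of their difference that survives averaging over the sign contains a factor $b$ and a further factor $a$ or $b$. Since $b\le a$, the difference is at most $6^jab$.

Each factor is at least $2^{-j}$, so the Kullback–Leibler divergence for this interval is at most $72^ja^2b^2$. As $j$ is binomial $(n,1/k)$, the total divergence is at most
$$ka^2b^2\sum_{j\ge2}\frac{(72n/k)^j}{j!}\le C\,\frac{n^2a^2b^2}{k}\le C\epsilon_n^4\to0.$$
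This proves the first claim.

Finally, suppose that some statistic had property (i) of Corollary 1. Take $\rho_n=t/\sqrt n$, and reject when its sup norm exceeds $t/2$. Against the alternatives in $\mathcal A_n(\rho_n)$ with $\tau\le16\rho_n$, the limiting sum of the two errors would be below one for large fixed $t$. This contradicts the first claim. □

## REFERENCES

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113**.

Bergsma, W. (2011). Nonparametric testing of conditional independence by means of the partial copula. arXiv:1101.4607.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.* **45**.

Cai, Z., Li, R. and Zhang, Y. (2022). A distribution free conditional independence test with applications to causal discovery. *J. Mach. Learn. Res.* **23**.

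Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **21**.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* **50**.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19**.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *Proc. 35th ICML*.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

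Petersen, L. and Hansen, N. R. (2021). Testing conditional independence via quantile regression based partial copulas. *J. Mach. Learn. Res.* **22**.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12**.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3**.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23**.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48**.

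Song, K. (2009). Testing conditional independence via Rosenblatt transforms. *Ann. Statist.* **37**.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**.
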